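\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the DMD Paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic Mode Decomposition (DMD) models a flow by fitting a linear map to
consecutive snapshots. A good fit need not give a good model. Cohen, Azencot,
Lifshits and Gilboa proved this for the gradient flow of a $p$-homogeneous
functional, $1\le p<2$, started at an eigenfunction with a negative eigenvalue
and sampled uniformly until extinction. As the sampling is refined, the fitting
error tends to zero while the reconstruction error stays above an explicit
constant, and a larger reduced dimension does not help. We give a short proof of
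this \emph{DMD paradox}, including its constant. The proof rests on the identity
$g(2s)=g(s)^2$, which holds for every $g(s)=e^{\nu s}$ and fails for the decay
profile of the flow. The lower bound therefore needs neither the value of the
DMD eigenvalue nor a passage to the limit, and it holds as soon as there are
three snapshots.
\end{abstract}

\noindent\textbf{\textit{Keywords---}} dynamic mode decomposition, homogeneous
flows, finite extinction time, exponential fitting.

\section{Introduction}
Nonlinear evolutions are often summarized by a few spatial structures, each with
a simple dependence on time. \emph{Dynamic Mode Decomposition} (DMD)
\cite{schmid} extracts such structures from snapshots, and its time profiles are
exponentials \cite{askham}. Many smoothing processes in image processing decay
in a different way. Consider
\[
  \psi_t=P(\psi),\qquad \psi(0)=f,
\]
where $P$ is homogeneous of order $p-1\in[0,1)$, as in the total variation and
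$p$-Laplacian flows. If $P(f)=\lambda f$ with $\lambda<0$, the solution keeps
its shape and vanishes in finite time \cite{pspectra}.

Cohen, Azencot, Lifshits and Gilboa \cite[Theorem 1]{modes} quantified this
mismatch and named it the \emph{DMD paradox}. When such a solution is sampled
uniformly and ever more finely, the error that DMD minimizes tends to zero, but
the reconstruction error is at least an explicit $B>0$. This result motivates
their time rescaling of DMD. It is recalled in \cite[Sec.~3.1]{latent}, and the
rescaling is applied to the total variation flow in \cite{tv}. We know of no
proof other than the original one.

That proof starts from closed forms for the DMD eigenvalue and residual. It
finds the limiting decay rate by a Taylor expansion and Riemann sums, splits the
residual into three terms whose limits cancel, and finally expands the error
integral of the limiting exponential and applies the Cauchy--Schwarz inequality.

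Here we bound the distance from the decay profile to \emph{all} exponentials
$e^{\nu s}$ at once, so there is no need to find out which one DMD selects. To
do so we compare the profile at time $2s$ with its square at time $s$. This
comparison is a known device in statistics, where Angus \cite{angus} used it to
test whether a distribution is exponential. The other ingredient, the reduction
of DMD to a scalar fit, is the observation behind \cite[Lemma 1]{modes}. We
derive it again, for every reduced dimension.

\paragraph{Main contributions and structure of paper}
For the solutions just described, sampled uniformly until extinction, we obtain
the following.
\begin{enumerate}
\item The paradox, with the constant $B$, follows from one pointwise inequality
and from testing the DMD objective on the identity matrix.
\item The estimates hold for every number of steps $N\ge2$, every reduced
dimension and every least-squares DMD matrix.
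\item As a by-product, the limiting reconstruction error is shown to be
comparable to $(2-p)^2\norm{f}^2/|\lambda|$, with absolute constants.
\end{enumerate}
Sec.~\ref{sec:pre} fixes the setting, Sec.~\ref{sec:main} proves the paradox,
and Sec.~\ref{sec:con} concludes. The third item is not needed for the paradox
and is proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}
We work in $\mathbb{R}^M$ with the Euclidean norm.

\subsection{The $p$-framework}\label{sec:flow}
As in \cite{modes}, the operator $-P$ is monotone and $P(c\psi)=c^{p-1}P(\psi)$
for $c>0$. The initial condition is an eigenfunction whose flow vanishes in
finite time:
\begin{equation}\label{eq:EF}\tag{\textbf{EF}}
  P(f)=\lambda f,\qquad f\ne0,\qquad \lambda<0,\qquad 1\le p<2 .
\end{equation}
This is the whole range of that setting. Finite extinction requires $\lambda<0$
and $p<2$, and monotonicity along the ray through $f$ then forces $p\ge1$. Put
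\[
  q=\frac1{2-p}\ge1,\qquad m=2q+1=\frac{4-p}{2-p}\ge3,\qquad
  T=\frac{q}{|\lambda|}.
\]
The solution \cite{pspectra}, which can be verified by substitution, is
\begin{equation}\label{eq:sol}
  \psi(t)=b(t/T)\,f\quad(0\le t\le T),\qquad b(s)=(1-s)^q,
\end{equation}
and it is zero after the extinction time $T$. We use nothing about the flow
beyond Eq.~\eqref{eq:sol}.

\subsection{Dynamic Mode Decomposition (DMD)}\label{sec:dmd}
\paragraph{Dimensionality reduction}
Fix $N\ge2$, let $dt=T/N$, and take the snapshots $\psi_k=\psi(k\,dt)$,
$0\le k\le N$. For $1\le r\le\min\{M,N\}$, let the orthonormal columns of $U_r$
be the first $r$ left singular vectors of $[\psi_0\,\cdots\,\psi_{N-1}]$. The
reduced snapshots are $x_k=U_r^*\psi_k$. They form the matrices
$X=[x_0\,\cdots\,x_{N-1}]$ and $Y=[x_1\,\cdots\,x_N]$.

\paragraph{The linear fit}
A \emph{DMD matrix} is a minimizer $F\in\mathbb{R}^{r\times r}$ in
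\begin{equation}\label{eq:fit}
  ERR_{DMD}=\min_F\sum_{k=0}^{N-1}\norm{x_{k+1}-Fx_k}^2 .
\end{equation}
The classical algorithm takes $F=YX^*(XX^*)^{-1}$, which requires $XX^*$ to be
invertible. We allow any minimizer.

\paragraph{Reconstructing the dynamics}
Write $x_0=\sum_i w_i$, where the $w_i$ are eigenvectors of $F$ with distinct
eigenvalues $\mu_i$. Such an expansion is unique when it exists. The
time-continuous reconstruction and its error are
\begin{equation}\label{eq:rec}
  \tilde\psi(t)=\sum_i\mu_i^{t/dt}\,U_rw_i,\qquad
  ERR^c_{Rec}=\int_0^T\norm{\tilde\psi(t)-\psi(t)}^2\,\mathrm{d}t .
\end{equation}
This is the usual sum over modes, with the coefficients absorbed in the $w_i$.
In our case the expansion will exist and consist of one term, with a positive
eigenvalue. The integral is over $[0,T]$, as in the proof in \cite{modes}. Lower
bounds for it hold also on longer intervals.

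\section{DMD for homogeneous flows}\label{sec:main}

\subsection{Distance of the decay profile from exponentials}
We begin with an estimate that does not involve DMD.

\begin{lemma}[Doubling bound]\label{lem:double}
Let $q\ge1$, $m=2q+1$ and $b(s)=(1-s)^q$. For every $g(s)=e^{\nu s}$ with
$\nu\in\mathbb{R}$,
\[
  \int_0^1\bigl(g(s)-b(s)\bigr)^2\,\mathrm{d}s\ \ge\ \frac{4^{-m}}{9m}.
\]
\end{lemma}

\begin{proof}
Let $h=|g-b|$, and let $\varepsilon$ be its norm in $L^2(0,1)$. Since
$0\le b\le1$, we have $b^2-g^2\le2b(b-g)\le2h$. Since $q\ge1$, for
$0\le s\le\frac12$ we have
$b(s)^2=\bigl((1-2s)+s^2\bigr)^q\ge b(2s)+s^{2q}$. The identity $g(2s)=g(s)^2$
now gives
\begin{equation}\label{eq:key}
\begin{split}
  s^{2q}\le b(s)^2-b(2s)
  &=\bigl[b(s)^2-g(s)^2\bigr]+\bigl[g(2s)-b(2s)\bigr]\\
  &\le 2h(s)+h(2s).
\end{split}
\end{equation}
The last expression has norm at most $3\varepsilon$ in $L^2(0,\frac12)$. Hence
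\[
  9\varepsilon^2\ge\int_0^{1/2}s^{4q}\,\mathrm{d}s
  =\frac{2\cdot4^{-m}}{2m-1}\ge\frac{4^{-m}}{m}.\qedhere
\]
\end{proof}

\subsection{Sampling, dimensionality and the DMD paradox}

\begin{theorem}[The DMD paradox]\label{thm:main}
Assume \eqref{eq:EF}, and sample the solution on $[0,T]$ with $N\ge2$ equal
steps.
\begin{enumerate}
\item For $r=1$ we have $ERR_{DMD}\le q^2\norm{f}^2/N$, which tends to zero as
$N\to\infty$. However, for every $N$,
\[
  ERR^c_{Rec}\ \ge\
  B=-\frac{\norm{f}^2}{\lambda(4-p)}
  \left[1-\sqrt{1-e^{-\frac{4-p}{2-p}}}\right]^2>0 .
\]
\item Taking $r>1$ does not reduce $ERR^c_{Rec}$. The classical formula for $F$
is then undefined, and every minimizer in Eq.~\eqref{eq:fit} gives the same
reconstruction as $r=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We treat all $r$ together. The snapshots are $\psi_k=a_kf$ with $a_k=b(k/N)$, so
the first column of $U_r$ is $\pm f/\norm{f}$. Therefore $U_rx_0=f$,
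$\norm{x_0}=\norm{f}$ and $x_k=a_kx_0$. The objective in Eq.~\eqref{eq:fit} is
\begin{equation}\label{eq:obj}
  \sum_{k=0}^{N-1}\norm{a_{k+1}x_0-a_kFx_0}^2 .
\end{equation}

\emph{The DMD error.} Since $|b'|\le q$, we have $|a_{k+1}-a_k|\le q/N$. The
choice $F=I$ gives $ERR_{DMD}\le q^2\norm{f}^2/N$.

\emph{The dimensionality.} Expression \eqref{eq:obj} is a strictly convex
quadratic function of the vector $Fx_0$. It is minimal exactly when
\[
  Fx_0=\mu x_0,\qquad
  \mu=\frac{\sum_{k<N}a_ka_{k+1}}{\sum_{k<N}a_k^2},
\]
and $\mu>0$ because $N\ge2$. Thus $\tilde\psi(t)=\mu^{t/dt}f$ for every $r$ and
every minimizer. Also, $XX^*$ has rank one, so it is singular for $r>1$. This
proves part 2.

\emph{The reconstruction error.} Substitute $t=Ts$ in Eq.~\eqref{eq:rec} and
apply Lemma~\ref{lem:double} to $g(s)=\mu^{Ns}$. We get
\[
  ERR^c_{Rec}\ge\frac{T\norm{f}^2}{m}\left[\frac{2^{-m}}{3}\right]^2,
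  \qquad\text{while}\qquad
  B=\frac{T\norm{f}^2}{m}\left[1-\sqrt{1-e^{-m}}\right]^2 .
\]
Finally, $m\ge3$ gives $(e/2)^m>2$ and $\sqrt{1-e^{-m}}>\frac12$, so
\[
  1-\sqrt{1-e^{-m}}=\frac{e^{-m}}{1+\sqrt{1-e^{-m}}}
  <\frac23\,e^{-m}<\frac{2^{-m}}3 .\qedhere
\]
\end{proof}

In \cite{modes} the lower bound is stated for the limit of the reconstructions
as $N\to\infty$. Our bound covers every real decay rate, so the value of the
limiting rate plays no role. For completeness, we check that the limit exists
and is the one found in \cite[Lemma 2]{modes}.

\begin{corollary}[The time-continuous limit]\label{cor:lim}
Under the conditions of Theorem~\ref{thm:main}, as $N\to\infty$ the
reconstruction converges uniformly on $[0,T]$ to $e^{\lambda(4-p)t/2}f$. The
error of this limit equals $\lim_N ERR^c_{Rec}$ and is at least $B$.
\end{corollary}

\begin{proof}
Let $S=\sum_{k<N}a_k^2$. Since $a_0=1$ and $a_N=0$,
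\[
  2(1-\mu)S-1=\sum_{k<N}(a_{k+1}-a_k)^2\in[0,\,q^2/N].
\]
As $S/N\to\int_0^1b^2=1/m$, we get $N(1-\mu)\to m/2$. Hence
$\mu^{Ns}\to e^{-ms/2}$ uniformly on $[0,1]$, and $-m/T=\lambda(4-p)$. The
errors converge by uniform convergence, and each is at least $B$.
\end{proof}

\begin{remark}[Other estimates of the rate]
Under \eqref{eq:EF}, the same lower bound holds for any method whose output is
$e^{ct}f$ with $c$ real. Estimating the eigenvalue differently cannot remove the
error.
\end{remark}

\subsection{Size of the reconstruction error}
For fixed $\lambda$ and $\norm{f}$, the constant $B$ is of order $e^{-4/(2-p)}$
as $p\to2$. The actual error is much larger, and the doubling argument detects
its correct order.

\begin{proposition}[Order of the error]\label{prop:order}
Under the conditions of Theorem~\ref{thm:main},
\begin{align*}
  ERR^c_{Rec}&\ge\frac{(2-p)^2}{12(4-p)^5}\,\frac{\norm{f}^2}{|\lambda|}
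  \qquad\text{for every }N\ge2,\\
  \lim_{N\to\infty}ERR^c_{Rec}&\le\frac{13(2-p)^2}{16}\,
  \frac{\norm{f}^2}{|\lambda|}.
\end{align*}
\end{proposition}
Since $2<4-p\le3$, the two bounds agree up to an absolute factor.
Appendix~\ref{app} contains the proof.

\section{Conclusion and future work}\label{sec:con}
On the flow of an eigenfunction as in \eqref{eq:EF}, the two halves of the
paradox have separate and elementary causes. The DMD error is small because
consecutive snapshots are close, so that even the identity matrix fits them
well. The reconstruction error stays positive because DMD returns a time profile
with $g(2s)=g(s)^2$, and the true profile violates this identity by an amount
that does not depend on the sampling.

Lemma~\ref{lem:double} concerns one exponential that matches the initial value.
It does not cover sums of exponentials, which arise when the snapshots are
augmented by time delays or nonlinear observables. It would be interesting to
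have an equally short bound in that case.

\section*{List of Symbols}
\begin{tabular}{ll}
$P,\ f,\ \lambda$ & Homogeneous operator, eigenfunction and eigenvalue\\
$q,\ m$ & The exponents $1/(2-p)$ and $2q+1$\\
$T,\ dt$ & Extinction time and step size $T/N$\\
$b,\ a_k$ & Decay profile in the time $s=t/T$, and its samples $b(k/N)$\\
$U_r,\ x_k$ & Reduced basis and reduced snapshots\\
$F,\ \mu$ & A DMD matrix and its eigenvalue on $x_0$\\
$\tilde\psi$ & Time-continuous reconstruction\\
$ERR_{DMD},\ ERR^c_{Rec}$ & Errors of the fit and of the reconstruction
\end{tabular}

\appendix
\section{Proof of Proposition \ref{prop:order}}\label{app}
\begin{proof}
The error of a reconstruction $g(t/T)f$ is
$q\varepsilon^2\norm{f}^2/|\lambda|$, where $\varepsilon$ is the norm of $g-b$
in $L^2(0,1)$.

\emph{Lower bound.} By convexity of $y\mapsto y^q$,
\[
  b(s)^2-b(2s)\ge qs^2(1-2s)^{q-1},\qquad 0\le s<\tfrac12 .
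\]
Use this in place of the first inequality in Eq.~\eqref{eq:key}. Euler's Beta
integral gives
\[
  9\varepsilon^2\ge q^2\int_0^{1/2}s^4(1-2s)^{2q-2}\,\mathrm{d}s
  =\frac{3q^2}{4m(m^2-1)(m^2-4)}\ge\frac{3q^2}{4m^5}.
\]
Since $m=q(4-p)$, this yields $q\varepsilon^2\ge(2-p)^2/\bigl(12(4-p)^5\bigr)$.

\emph{Upper bound.} By Corollary~\ref{cor:lim} we may take
$g(s)=e^{-ms/2}=e^{-qs}e^{-s/2}$. Put $u=e^{-qs}-b$ and $v=e^{-qs}-g$. On
$[0,1]$ we have the classical estimate (cf.\ \cite[\S12.2]{ww})
\[
  1\ge\bigl(e^s(1-s)\bigr)^q\ge(1-s^2)^q\ge1-qs^2 .
\]
Thus $0\le u\le qs^2e^{-qs}$. Also $0\le v\le\frac s2e^{-qs}$. It follows that
$(g-b)^2=(u-v)^2\le u^2+v^2$, and
\[
  \varepsilon^2\le\int_0^\infty\Bigl(q^2s^4+\frac{s^2}4\Bigr)e^{-2qs}\,\mathrm{d}s
  =\frac3{4q^3}+\frac1{16q^3}.
\]
Hence $q\varepsilon^2\le\frac{13}{16}(2-p)^2$.
\end{proof}

\end{document}
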